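# A Sharp Threshold for Fairness-based Outliers in Individually Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In individually fair clustering, each of $n$ points asks for one of $k$ centers among its $n/k$ nearest neighbors. Maity, Das and Dasgupta (2025) relax these radii by a factor $\gamma$, and call the points that still cannot be served *fairness-based outliers*. We ask how many such outliers a dataset can force when the centers are data points. Greedy selection leaves at most $n/e$ at $\gamma=1$, and none are needed at $\gamma=2$. We show that in Euclidean space, relaxation starts to help exactly at $\gamma=\sqrt2$. For $1\le\gamma\le\sqrt2$, the worst-case fraction of outliers is still $1/e$. For every $\gamma>\sqrt2$, a deterministic polynomial-time algorithm guarantees a smaller fraction, independent of the dimension. In $\ell_p$, the threshold is $\max\{2^{1/p},2^{1-1/p}\}$. The algorithm works with arbitrary radii, so above the threshold it also improves on the factor $1-1/e$ for maximum coverage by enlarged balls.

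## 1 Introduction

Clustering is often used to decide where a service is offered. Suppose that a health authority opens $k$ clinics for $n$ residents and promises each resident a clinic in their own neighborhood. This promise can be impossible to keep. The authority may then weaken it for everyone, by allowing longer trips, or withdraw it from a few residents. To choose between these options, it needs to know how far the trips must be stretched before fewer residents have to be left out.

Formally, Jung et al. (2020) give each point $v$ a fair radius $\delta(v)$, the radius of the smallest ball around $v$ with $n/k$ points. Maity et al. (2025) study $(\gamma,k,m)$-fair clustering of Euclidean data, where $k$ data points are chosen as centers and all but $m$ points need a center within $\gamma\delta(v)$. They distinguish cost-based outliers, which are expensive to serve, from fairness-based outliers, which receive no center even within the relaxed radius. Their analysis assumes a feasible instance. We study the question behind this assumption:

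> How many fairness-based outliers can a Euclidean dataset force, and how large must $\gamma$ be before this number drops?

**Individually fair clustering.** Jung et al. (2020) proved that $\gamma=2$ always suffices to serve everyone. They also showed that some point may remain unserved when $\gamma<2$ in a general metric, or when $\gamma<\sqrt2$ in the plane. Mahabadi and Vakilian (2020) and Bateni et al. (2024) added a clustering cost. Outliers were considered by Han et al. (2023) and Maity et al. (2024, 2025). For arbitrary radii, Bajpai et al. (2021) and Chekuri and Song (2024) match the optimal number of outliers with relaxation factors $9$ and $1+3\sqrt3$, respectively. These works do not determine the worst-case number of outliers for $\gamma<2$.

**Maximum coverage.** Serving as many points as possible is a coverage problem. Greedy selection (Nemhauser et al., 1978) and pipage rounding (Ageev and Sviridenko, 2004) achieve the factor $1-1/e$, and improving it for general set systems is NP-hard (Feige, 1998). We know of no better dimension-free guarantee for Euclidean data when $\gamma$ is slightly above $\sqrt2$. Cohen-Addad et al. (2022) conjectured that $1-1/e$ remains the limit for set systems formed by adjacent layers of the Boolean cube, and derived hardness results for clustering. Our datasets also lie in two adjacent layers. Our lower bound, however, concerns the existence of solutions and is unconditional.

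Our contributions are as follows.

1. We construct Euclidean datasets in which any $k$ centers leave almost $n/e$ points unserved, even at $\gamma=\sqrt2$. This matches what greedy selection achieves with no relaxation.
2. For $\gamma>\sqrt2$, we give an algorithm, GroupRound, that leaves at most $\big(\frac1e-\frac1{600}(1-2/\gamma^2)^2\big)n$ points unserved.
3. We extend both results to $\ell_p$ and determine the threshold for every $p$.
4. We show that the same threshold governs additional centers. Below it, $\lambda k$ centers can leave almost an $e^{-\lambda}$ fraction unserved, for every $\lambda$. Above it, $O_\gamma(k)$ centers serve everyone.

## 2 Preliminaries

Let $X$ be a set of $n$ points with metric $d$, let $1\le k\le n$, and let $\gamma\ge1$. Centers are always points of $X$.

**Definition 1** (*Fair radius*). The fair radius $\delta(v)$ is the least $r$ such that at least $n/k$ points of $X$, including $v$, are within distance $r$ of $v$. The *fair ball* of $v$ is $B(v)=\{u\in X:d(u,v)\le\delta(v)\}$. A point $u$ *serves* $v$ if $d(u,v)\le\gamma\delta(v)$.

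**Definition 2** (*Number of fairness-based outliers*). Let $m_\gamma(X,k)$ be the least number of points left unserved by a set of at most $k$ centers. Equivalently, it is the least $m$ for which a $(\gamma,k,m)$-fair clustering exists. For $1\le p\le\infty$, let
$$\mu_p(\gamma)=\sup_{X,k}\frac{m_\gamma(X,k)}{|X|},$$
where $X$ ranges over finite subsets of $\ell_p$ spaces of any finite dimension.

We write
$$\gamma_p=\max\{2^{1/p},2^{1-1/p}\},\qquad \kappa=1-(\gamma_p/\gamma)^p,$$
where $\kappa$ is used when $1<p<\infty$ and $\gamma>\gamma_p$. In Euclidean space, $\gamma_2=\sqrt2$ and $\kappa=1-2/\gamma^2$.

The standard coverage relaxation is
$$\max\sum_{v\in X}z_v\quad\text{s.t.}\quad z_v\le\sum_{u\in B(v)}y_u\ \ \forall v,\qquad\sum_{u\in X}y_u=k,\qquad y,z\in[0,1]^X.\tag{1}$$
Let $(y,z)$ be an optimal solution and $\mathrm{LP}$ its value. For the fair radii, $y\equiv k/n$ and $z\equiv1$ are feasible, so $\mathrm{LP}=n$.

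A *greedy step* opens a center that serves the largest number of unserved points. We recall its usual guarantee.

**Lemma 1.** *If the open centers serve $\mathrm{LP}-R$ points, where $R\ge0$, then after $t$ more greedy steps they serve at least $\mathrm{LP}-Re^{-t/k}$ points. In particular, $m_\gamma(X,k)\le n/e$ in every metric.*

*Proof.* The unserved points have total $z$-value at least $R$. Since $\sum_u y_u=k$, some $u$ lies in the fair balls of at least $R/k$ of them. Thus each step multiplies a positive deficit by at most $1-1/k$. ∎

## 3 Proposed Algorithm

Independent rounding of (1) misses a fair ball of fractional weight $1$ with probability up to $1/e$. We can do better by arranging the candidate centers in groups and opening at most one center per group, provided that many fair balls contain a large piece of some group. We show that when $\gamma>\gamma_p$, either such groups exist or a simpler method already gains.

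Program (1), the first claim of Lemma 1, Lemmas 2 and 3, and Algorithm 1 apply to an arbitrary radius function $\delta:X\to[0,\infty)$.

### 3.1 Points with a common fair center

Geometry enters only through the next lemma. Its Euclidean case is related to Rankin's (1955) bound on vectors with pairwise obtuse angles. Such angle bounds were used for the $k$-supplier problem by Nagarajan et al. (2020). The interpolation step is classical; see Wells and Williams (1975).

**Lemma 2.** *Let $X\subset\ell_p$, with $1<p<\infty$ and $\gamma>\gamma_p$. Let $I\subseteq X$ consist of $t$ points whose fair balls share a point. Then at least $\kappa t^2$ ordered pairs $(v,v')\in I^2$, counting $v=v'$, satisfy*
$$d(v,v')\le\gamma\max\{\delta(v),\delta(v')\}.\tag{2}$$
*Consequently, $v$ serves $v'$ for at least $\kappa t^2/2$ ordered pairs.*

*Proof.* Translate the common point to the origin. Put $\hat v=v/\delta(v)$, or $\hat v=0$ if $\delta(v)=0$. Then $\|\hat v\|\le1$.

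Suppose that a pair violates (2), with $\delta(v')\le\delta(v)$. Then $v'\ne0$, so $\delta(v')>0$. The function $f(s)=\|v-sv'\|$ is convex, and $f(0)\le\gamma\delta(v)<f(1)$. Hence $f(\delta(v)/\delta(v'))\ge f(1)$. Dividing by $\delta(v)$ gives $\|\hat v-\hat v'\|>\gamma$.

Give $I$ and $I^2$ the uniform probability measures. The linear map $(a_v)_v\mapsto(a_v-a_{v'})_{v,v'}$ has norm at most $2$ on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. By Riesz–Thorin interpolation, its norm on $L_p$ is at most $\gamma_p$. Applying this to each coordinate and summing gives
$$\frac1{t^2}\sum_{v,v'\in I}\|\hat v-\hat v'\|^p\le\frac{\gamma_p^p}{t}\sum_{v\in I}\|\hat v\|^p\le\gamma_p^p.$$
By Markov's inequality, at most a $(\gamma_p/\gamma)^p$ fraction of the pairs violate (2). In a pair that satisfies (2), at least one point serves the other. ∎

### 3.2 Rounding with groups

We first split the fractional centers in the standard way. Start with one *copy* of weight $y_u$ at each $u$ with $y_u>0$. For each $v$ in turn, collect copies located in $B(v)$ into a set $F_v$ of weight exactly $z_v$, splitting at most one copy. Both parts of a split copy stay in every earlier set that contained it.

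This gives a set $\Omega$ of at most $2n$ copies. We write $y(G)$ for the weight of $G\subseteq\Omega$, so $y(\Omega)=k$ and $y(F_v)=z_v$.

**Lemma 3.** *Suppose that $\Omega$ is partitioned into nonempty groups of weight at most $1$, and let $Q_v=\sum_Gy(G\cap F_v)^2$, summed over the groups. In deterministic polynomial time, one can find at most $k$ centers that serve at least*
$$\sum_v(1-e^{-z_v})+0.144\sum_vQ_v$$
*points.*

*Proof.* We use pipage rounding. Let $a_{vG}=y(G\cap F_v)/y(G)$. For a vector $s$ with entries $s_G\in[0,1]$, define
$$\Psi(s)=\sum_v\prod_G(1-s_Ga_{vG}).$$
Start at $s_G=y(G)$. Since $1-a\le e^{-a-a^2/2}$ on $[0,1]$, we have $\Psi(s)\le\sum_ve^{-z_v-Q_v/2}$.

The entries of $s$ sum to $k$, so if one is fractional, then two are. The function $\Psi$ is concave along the line that raises one of these and lowers the other by the same amount. We can therefore make one of them integral without increasing $\Psi$. Repeating this selects $k$ groups.

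Choose a copy from each selected group independently, with probability proportional to its weight. The expected number of points $v$ with no chosen copy in $F_v$ is $\Psi(s)$. The method of conditional expectations finds a choice that is at least as good.

Finally, $Q_v\le z_v^2\le1$, so
$$e^{-z_v}(1-e^{-Q_v/2})\ge e^{-1}(1-e^{-1/2})Q_v\ge0.144\,Q_v.\qquad∎$$

**Algorithm 1** (*GroupRound*)

**Input:** $X,\delta(\cdot),\gamma,k$. **Output:** a set of at most $k$ centers.

1. Solve (1), form $\Omega$ and the sets $F_v$, and put $\ell\gets\mathrm{LP}/k$.
2. Set $S\gets\emptyset$. While $|S|<k$ and some point serves more than $5\ell/4$ points not served by $S$, add it to $S$.
3. If $S$ serves at least $\mathrm{LP}/20$ points, take $k-|S|$ greedy steps and **return** the result.
4. Let $U$ be the set of points that are not served by $S$ and have $z_v\ge4/5$. Set $\Omega'\gets\Omega$.
5. While $F_v\cap\Omega'\neq\emptyset$ for some $v\in U$:
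   - choose $v\in U$ maximizing $\sum_{v'\in U}y(F_v\cap F_{v'}\cap\Omega')^2$;
   - make $F_v\cap\Omega'$ a group and remove it from $\Omega'$.
6. Make each remaining copy its own group, and **return** the centers given by Lemma 3.

**Runtime analysis.** Step 5 has at most $n$ rounds, each taking $O(n^3)$ arithmetic operations. Given the distances and a solution of (1), the algorithm uses $O(n^4)$ operations. For the fair radii, the uniform solution of (1) is optimal, so no LP solver is needed.

## 4 Approximation Guarantee

**Theorem 4.** *Let $X\subset\ell_p$, with $1<p<\infty$ and $\gamma>\gamma_p$. For any radius function, Algorithm 1 serves at least*
$$\Big(1-\frac1e+\frac{\kappa^2}{600}\Big)\mathrm{LP}$$
*points. For the fair radii, it leaves at most $(1/e-\kappa^2/600)\,n$ outliers.*

*Proof.* Suppose that step 2 serves $a\cdot\mathrm{LP}$ points. It then opens at most $4ak/5$ centers.

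*Case 1: $a\ge1/20$.* If $a\ge1$, we are done. Otherwise, by Lemma 1, the final deficit is at most
$$(1-a)e^{-1+4a/5}\,\mathrm{LP}\le e^{-1-a/5}\,\mathrm{LP}\le e^{-1.01}\,\mathrm{LP}<\Big(\frac1e-\frac1{600}\Big)\mathrm{LP}.$$

In the remaining cases $a<1/20$, and the output comes from Lemma 3. By concavity, $1-e^{-z}\ge(1-1/e)z$ on $[0,1]$, and $1-e^{-z}\ge(1-1/e+1/20)z$ on $[0,4/5]$.

*Case 2: the points with $z_v<4/5$ have total $z$-value at least $\mathrm{LP}/20$.* The first sum in Lemma 3 is then at least $(1-1/e+1/400)\mathrm{LP}$, which suffices.

*Case 3: otherwise.* Now $\sum_{v\in U}z_v\ge0.9\,\mathrm{LP}$ and $|U|\le1.25\,\mathrm{LP}$. Step 2 stopped with fewer than $k$ centers, so
$$\text{every point of }X\text{ serves at most }1.25\,\ell\text{ points of }U.\tag{3}$$
It is enough to prove that $\sum_vQ_v\ge0.012\,\kappa^2\,\mathrm{LP}$, because $0.144\cdot0.012>1/600$.

For a copy $\omega$, let $I_\omega=\{v\in U:\omega\in F_v\}$. During step 5, we track
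$$\rho=\frac1{\mathrm{LP}}\sum_{\omega\in\Omega'}y_\omega|I_\omega|.$$
This quantity starts at $0.9$ or more and ends at $0$. By (3), $|I_\omega|\le1.25\,\ell$. Each group has weight at most $1$, so a round lowers $\rho$ by at most $1.25/k$.

Consider the start of a round, and put $w(v,v')=y(F_v\cap F_{v'}\cap\Omega')$. The fair balls of the points in $I_\omega$ all contain the location of $\omega$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\sum_{\substack{v,v'\in U\\ v\text{ serves }v'}}w(v,v')\ \ge\ \frac\kappa2\sum_{\omega\in\Omega'}y_\omega|I_\omega|^2\ \ge\ \frac{\kappa(\rho\,\mathrm{LP})^2}{2k}.$$
Since $|U|\le1.25\,\mathrm{LP}$, the terms for some fixed $v\in U$ sum to at least $0.4\,\kappa\rho^2\ell$. By (3), there are at most $1.25\,\ell$ such terms. Hence
$$\sum_{v'\in U}w(v,v')^2\ge\frac{(0.4\,\kappa\rho^2\ell)^2}{1.25\,\ell}=0.128\,\kappa^2\rho^4\ell.$$

The group chosen in this round contributes at least this much to $\sum_vQ_v$. If the round lowers $\rho$ to $\rho'$, then $0.8k(\rho-\rho')\le1$. The contribution is therefore at least
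$$0.1024\,\kappa^2\,\mathrm{LP}\int_{\rho'}^{\rho}s^4\,ds.$$
Summing over the rounds gives
$$\sum_vQ_v\ge0.1024\cdot\frac{0.9^5}{5}\,\kappa^2\,\mathrm{LP}\ge0.012\,\kappa^2\,\mathrm{LP}.\qquad∎$$

**Bounding the number of anchor zones.** From here on, $\delta$ is the fair radius. The seeding procedure used by Bateni et al. (2024), and in the BaseCent algorithm of Maity et al. (2025), repeatedly opens an unserved point of least fair radius until everyone is served. The opened points are called anchor points.

**Corollary 5.** *If $X\subset\ell_p$, with $1<p<\infty$ and $\gamma>\gamma_p$, there are at most $k/\kappa$ anchor points.*

*Proof.* No two distinct anchor points satisfy (2). If $t$ of their fair balls share a point, Lemma 2 gives $t\ge\kappa t^2$. Thus each point lies in at most $1/\kappa$ of these balls, and each ball has at least $n/k$ points. ∎

For $\gamma\ge2$, these balls are disjoint in every metric, so there are at most $k$ anchor points. This is the argument of Jung et al. (2020).

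## 5 Worst-case Datasets

Let $H$ be the set of vectors in $\{0,1\}^{2\Delta-1}$ with $\Delta-1$ or $\Delta$ ones. Two vectors are adjacent if they differ in one coordinate. This graph is $\Delta$-regular, and two distinct vertices have at most one common neighbor. Put $K=|H|/\Delta$, which tends to infinity with $\Delta$.

The graph $H$ has the distance gap that we need. However, a graph this structured may contain unusually efficient sets of centers, as Hamming codes show for the full cube. We therefore keep only a sparse random subset of its vertices. The following lemma is the main step of the lower bound, and we prove it in Appendix A.

**Lemma 6.** *Fix $\lambda>0$ and $0<\epsilon<1$. For every sufficiently large integer $D$, and all $\Delta$ sufficiently large in terms of $D$, there is a set $V\subseteq H$ such that:*

1. *$|V|\le(1+\epsilon)DK$;*
2. *at most $\epsilon DK$ vertices of $V$ have fewer than $(1-\epsilon)D$ neighbors in $V$;*
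3. *for every $S\subseteq V$ with $|S|\le\lambda K$, at least $(e^{-\lambda}-\epsilon)DK$ vertices of $V\setminus S$ have no neighbor in $S$.*

**Theorem 7.** *Let $1\le p\le\infty$ and $\lambda,\epsilon>0$. There are a finite set $X\subset\ell_p$ and an integer $k$ such that, for every $\gamma<\gamma_p$, any set of at most $\lambda k$ centers leaves at least $(e^{-\lambda}-\epsilon)|X|$ points unserved. For $p=2$, the conclusion holds for all $\gamma<\gamma^*$, where $\gamma^*>\sqrt2$ depends on $\lambda$ and $\epsilon$.*

*Proof.* We first embed $H$ so that adjacent vertices are at distance $1$ and all other pairs are at distance at least $\gamma_p$.

- For $p<2$, use the identity map.
- For $p>2$, map $x$ to the function $\sigma\mapsto\sum_i\sigma_ix_i$ on $\{\pm1\}^{2\Delta-1}$, with the $L_p$ norm of the uniform measure. Up to scaling, this is a finite-dimensional $\ell_p$ space. Hamming distance $j$ becomes $\|\sigma_1+\dots+\sigma_j\|_{L_p}$. This equals $1$ for $j=1$, equals $2^{1-1/p}$ for $j=2$, and is nondecreasing in $j$ by Jensen's inequality.
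- For $p=2$, project orthogonally to the all-ones vector. Adjacent vertices have squared distance $1-1/(2\Delta-1)$. Other pairs have squared distance at least $2$ within a layer, and at least $3-1/(2\Delta-1)$ across layers. After rescaling, all nonadjacent pairs are at distance at least $\gamma^*=\sqrt{2+1/(\Delta-1)}$.

Apply Lemma 6 with a small $\epsilon'<1/4$ and with $\lambda'=(1+3\epsilon')\lambda$. Let $X$ be the image of $V$, let $n=|V|$, and put
$$k=\left\lceil\frac{n}{(1-\epsilon')D}\right\rceil.$$
For large $\Delta$, we have $k\le(1+3\epsilon')K$, so $\lambda k\le\lambda'K$.

A vertex with at least $(1-\epsilon')D\ge n/k$ neighbors in $V$ has fair radius at most $1$. For the stated values of $\gamma$, it can be served only by itself or by a neighbor. By parts 2 and 3 of Lemma 6, any $\lambda k$ centers leave at least $(e^{-\lambda'}-2\epsilon')DK$ points unserved. This is at least an $(e^{-\lambda'}-2\epsilon')/(1+\epsilon')$ fraction of $X$, which tends to $e^{-\lambda}$ as $\epsilon'\to0$. ∎

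A small example shows that a constant fraction of outliers persists all the way up to $\gamma=2$.

**Lemma 8.** *For every $\gamma<2$, there is a set $X$ of $330$ points in the Euclidean plane with $m_\gamma(X,30)\ge3$.*

*Proof.* Choose $0<\tau<1/4$ with $\gamma(1+\tau)<2$. Take the corners of a regular pentagon of side $2$, together with five points within distance $\tau$ of the midpoint of each side. Let $X$ consist of eleven distant copies, so that $n/k=11$.

Each corner has fair radius at most $1+\tau$. Its distance to the other corners, and to the points near nonincident sides, is at least $2$. Thus a center serves at most two corners, and only in its own pentagon. A pentagon with $c$ centers has at least $\max\{5-2c,0\}\ge3-c$ unserved corners. The total is at least $33-30=3$. ∎

## 6 Results and Discussions

Combining Lemma 1, Theorems 4 and 7, and Lemma 8 with the bound of Jung et al. for $\gamma\ge2$ gives the following.

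**Theorem 9.** *For every $1\le p\le\infty$, we have $\mu_p(\gamma)=1/e$ when $1\le\gamma<\gamma_p$, and $\mu_p(\gamma)<1/e$ when $\gamma>\gamma_p$. In Euclidean space, $\mu_2(\gamma)=1/e$ if and only if $\gamma\le\sqrt2$. Moreover, $\mu_2$ is continuous at $\sqrt2$ and discontinuous at $2$.*

Continuity at $\sqrt2$ holds because each dataset in Theorem 7 works slightly beyond $\sqrt2$. Table 1 summarizes the Euclidean case.

| Relaxation | Worst-case fraction of outliers with $k$ centers | Centers that suffice to serve everyone |
|---|---|---|
| $1\le\gamma\le\sqrt2$ | exactly $1/e$ | no constant multiple of $k$ |
| $\sqrt2<\gamma<2$ | between $\frac1{110}$ and $\frac1e-\frac{(1-2/\gamma^2)^2}{600}$ | $k\gamma^2/(\gamma^2-2)$ |
| $\gamma\ge2$ (Jung et al.) | $0$ | $k$ |

*Table 1: Fairness-based outliers in Euclidean space.*

**Maximum coverage.** The value $\mathrm{LP}$ is at least the number of points that $k$ centers can serve without relaxation. Theorem 4 therefore improves on the factor $1-1/e$ for arbitrary radii, including the equal radii of $k$-center with outliers. The datasets of Theorem 7 have $\mathrm{LP}=n$, so below the threshold no algorithm can guarantee a larger fraction of $\mathrm{LP}$.

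**Dimension.** The datasets of Theorem 7 are very large, and their dimension grows as $\epsilon\to0$. Some growth is unavoidable. The unit ball of an $r$-dimensional normed space contains at most $3^r$ points with pairwise distances above $1$. Turán's theorem and the normalization in Lemma 2 then give that lemma with $\gamma=1$ and $\kappa=3^{-r}$. By the proof of Theorem 4, the fraction of outliers in dimension $r$ is at most $1/e-9^{-r}/600$.

## 7 Conclusion

We determined how much the fair radii must be relaxed before the worst-case number of fairness-based outliers falls. The threshold is $\sqrt2$ in Euclidean space and $\max\{2^{1/p},2^{1-1/p}\}$ in $\ell_p$. We have not determined the exact value of $\mu_2$ between $\sqrt2$ and $2$, and the constants $1/600$ and $1/110$ are not optimized. Our lower bound relies on the centers being data points. Finding the threshold when centers may lie anywhere is a natural next question.

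## Appendix A: Covering with a Sparse Sample

We prove Lemma 6. The sample is drawn in many small independent batches. Given a set of centers in the sample, we replace its batches, from last to first, by thinly spread fractional centers. Once every batch is replaced, convexity gives the bound $e^{-\lambda}$.

Two ideas are borrowed. Independent batches and dense replacements appear in the transference method of Conlon and Gowers (2016). Approximating all marginal gains by a small net is the low-complexity gradient idea of Chatterjee and Dembo (2016). We use no theorem from either paper.

**Notation.** For $f:H\to\mathbb R$, let $\langle f\rangle$ be its average and let $\|f\|=\langle f^2\rangle^{1/2}$. Let $(Af)(x)$ be the average of $f$ over the neighbors of $x$. The operator $A$ is symmetric, preserves averages, and maps $[0,1]^H$ into itself. For $T\subseteq H$, let $u_T$ be the indicator of the vertices with no neighbor in $T$.

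Fix an integer $D\ge\max\{16/\epsilon,\lambda\}$ large enough that
$$\lambda\ln(eD/\lambda)<\epsilon^2D/8\qquad\text{and}\qquad e^{-\epsilon^2D/8}\le\epsilon/2.\tag{4}$$
Set
$$L=D^2,\qquad\beta=1/D,\qquad\zeta=D^{-3},\qquad\theta=\frac{e^{-\lambda}}{1-\beta},\qquad\eta=\Delta^{-1/8}.$$
All asymptotics are for $\Delta\to\infty$ with $D$ fixed. We assume that $2\eta\le\zeta$.

We use the following Chernoff bounds. If $Y$ is a sum of independent $[0,1]$-valued variables with $\mathbb EY\le M$, then
$$\Pr[Y\ge\mathbb EY+t]\le e^{-t^2/(3M)},\qquad\Pr[Y\le\mathbb EY-t]\le e^{-t^2/(2M)},\qquad\Pr[Y\ge t]\le(eM/t)^t.$$
The first holds for $0\le t\le M$, and the other two for all $t>0$.

**A small net.**

**Lemma 10.** *There is a set $\Phi\subseteq[0,1]^H$ with $\ln|\Phi|=o(K)$ such that every $h\in[0,1]^H$ has some $\varphi_h\in\Phi$ with $\|Ah-\varphi_h\|\le2\eta$.*

*Proof.* The diagonal entries of $A^2$ equal $1/\Delta$. Its other entries are at most $1/\Delta^2$, and its rows sum to $1$. Therefore
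$$\operatorname{tr}A^4=\sum_{x,x'}\big((A^2)_{xx'}\big)^2\le2|H|/\Delta^2.$$
Let $E$ be spanned by the eigenvectors whose eigenvalues exceed $\eta$ in absolute value. Then
$$\dim E\le\frac{2|H|}{\Delta^2\eta^4}=\frac{2K}{\sqrt\Delta}.$$

For $h\in[0,1]^H$, the function $Ah$ is within $\eta$ of its projection onto $E$, and this projection lies in the unit ball of $E$. That ball has an $\eta$-net of size at most $(3/\eta)^{\dim E}=e^{o(K)}$. Truncate each function in the net to $[0,1]$. This does not increase its distance to $Ah$. ∎

Fix the map $h\mapsto\varphi_h$. For $\varphi\in\Phi$, define
$$b_\varphi=\beta\,A\mathbf 1_{\{\varphi>\theta\}}\in[0,\beta]^H.$$
Let $\mathcal W$ be the set of products of at most $L$ functions of the form $1-b_\varphi$, including the empty product. Then $\mathcal W\subseteq[0,1]^H$ and $|\mathcal W|\le(|\Phi|+1)^L=e^{o(K)}$. Both $\Phi$ and $\mathcal W$ are fixed before sampling.

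**The sample.** Let $V_1,\dots,V_L$ be independent subsets of $H$, each containing every vertex independently with probability $\beta/\Delta$. Their union $V$ contains every vertex independently with probability
$$\pi=1-(1-\beta/\Delta)^L.$$
We have $\pi\le D/\Delta$ and $\pi=(1-o(1))D/\Delta$. By the first Chernoff bound, part 1 of Lemma 6 holds with probability $1-o(1)$.

**Lemma 11.** *With probability $1-o(1)$, the following holds for all $j\le L$, all $T\subseteq V_1\cup\dots\cup V_{j-1}$ and all $w\in\mathcal W$. Writing $h=u_Tw$ and $b=b_{\varphi_h}$,*
$$\frac1K\sum_{x\in V_j}\big(Ah(x)-\theta\big)_+\le\langle bh\rangle-\theta\langle b\rangle+3\zeta.$$

*Proof.* For fixed $j$ and $\varphi\in\Phi$, the first Chernoff bound shows that
$$\frac1K\sum_{x\in V_j}(\varphi(x)-\theta)_+\le\beta\langle(\varphi-\theta)_+\rangle+\zeta\tag{5}$$
fails with probability at most $e^{-\zeta^2K/3}$. There are $e^{o(K)}$ pairs $(j,\varphi)$, so (5) holds for all of them with probability $1-o(1)$.

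Next, fix $j$ and condition on $V_1,\dots,V_{j-1}$. We may assume that their union has at most $2DK$ vertices, since this fails with probability $o(1)$. For fixed $T$ and $w$, the sum $\sum_{x\in V_j}|Ah(x)-\varphi_h(x)|$ has mean at most $2\eta K$. By the third Chernoff bound,
$$\frac1K\sum_{x\in V_j}|Ah(x)-\varphi_h(x)|\le\zeta\tag{6}$$
fails with probability at most $(2e\eta/\zeta)^{\zeta K}$. There are at most $2^{2DK}|\mathcal W|=e^{O(K)}$ pairs $(T,w)$. Since $\eta\to0$ while $D$ and $\zeta$ are fixed, the union bound tends to zero. Thus (6) holds for all $j$, $T$ and $w$ with probability $1-o(1)$.

Finally, let $P=\{\varphi_h>\theta\}$. By Lemma 10 and the symmetry of $A$,
$$\beta\langle(\varphi_h-\theta)_+\rangle=\beta\langle\mathbf 1_P(\varphi_h-\theta)\rangle\le\beta\langle\mathbf 1_P(Ah-\theta)\rangle+2\eta=\langle bh\rangle-\theta\langle b\rangle+2\eta.$$
Combining this with (5) and (6) proves the lemma. ∎

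**Replacing the batches.**

**Lemma 12.** *If the conclusion of Lemma 11 holds, then every $S\subseteq V$ with $|S|\le\lambda K$ satisfies $\langle u_S\rangle\ge e^{-\lambda}-4/D$.*

*Proof.* Partition $S$ into sets $S_j\subseteq V_j$. Let $u_j=u_{S_1\cup\dots\cup S_j}$, so that $u_0=1$ and $u_L=u_S$. Put $w_L=1$, and for $j=L,\dots,1$ define
$$h_j=u_{j-1}w_j,\qquad b_j=b_{\varphi_{h_j}},\qquad w_{j-1}=w_j(1-b_j).$$
Every $w_j$ belongs to $\mathcal W$, so Lemma 11 applies to $h_j$.

If $v$ has $c$ neighbors in $S_j$, then $u_j(v)\ge u_{j-1}(v)(1-c)$. Multiplying by $w_j(v)$ and averaging gives
$$\langle u_jw_j\rangle\ge\langle h_j\rangle-\frac1K\sum_{x\in S_j}Ah_j(x).$$
Consequently,
$$\begin{aligned}
\langle u_jw_j\rangle+\frac{\theta|S_j|}{K}
&\ge\langle h_j\rangle-\frac1K\sum_{x\in V_j}\big(Ah_j(x)-\theta\big)_+\\
&\ge\langle h_j(1-b_j)\rangle+\theta\langle b_j\rangle-3\zeta\\
&=\langle u_{j-1}w_{j-1}\rangle+\theta\langle b_j\rangle-3\zeta.
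\end{aligned}$$
These inequalities telescope. Since $L\zeta=1/D$, we obtain
$$\langle u_S\rangle+\theta\lambda\ge\Big\langle\prod_j(1-b_j)+\theta\sum_jb_j\Big\rangle-\frac3D.\tag{7}$$

Fix a vertex $v$, and let $s=\sum_jb_j(v)/(1-\beta)$. For $0\le a\le\beta$, we have $1-a\ge e^{-a/(1-\beta)}$. So at $v$, the function being averaged on the right of (7) is at least $e^{-s}+e^{-\lambda}s$. This expression is minimized at $s=\lambda$, where it equals $e^{-\lambda}(1+\lambda)$. Hence
$$\langle u_S\rangle\ge e^{-\lambda}-\lambda e^{-\lambda}\frac{\beta}{1-\beta}-\frac3D\ge e^{-\lambda}-\frac4D.\qquad∎$$

**Completing the proof of Lemma 6.** Lemma 12 counts uncovered vertices of $H$. We now count those that lie in the sample.

Fix $S\subseteq H$ with $|S|\le\lambda K$ and $\langle u_S\rangle\ge e^{-\lambda}-4/D$. Let $Y_S$ be the number of vertices of $V\setminus S$ with no neighbor in $S$. This variable is independent of the event $S\subseteq V$. For large $\Delta$,
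$$DK\ge\mathbb EY_S\ge\pi\big(\langle u_S\rangle|H|-\lambda K\big)\ge(e^{-\lambda}-\epsilon/2)DK.$$
By the second Chernoff bound,
$$\Pr\big[S\subseteq V\text{ and }Y_S<(e^{-\lambda}-\epsilon)DK\big]\le\pi^{|S|}e^{-\epsilon^2DK/8}.$$
Also,
$$\sum_{|S|\le\lambda K}\pi^{|S|}\le\sum_{s\le\lambda K}\frac{(DK)^s}{s!}\le\Big(\frac{eD}{\lambda}\Big)^{\lambda K}.$$
By (4), the union bound over these sets $S$ tends to zero. Together with Lemmas 11 and 12, this proves part 3 with probability $1-o(1)$.

For part 2, the number of neighbors of a vertex in $V$ is binomial with mean $(1-o(1))D\le D$, and is independent of whether that vertex lies in $V$. For large $\Delta$, it is below $(1-\epsilon)D$ with probability at most $e^{-\epsilon^2D/8}\le\epsilon/2$. The expected number of such vertices in $V$ is thus at most $\epsilon DK/2$. By Markov's inequality, part 2 holds with probability at least $1/2$.

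Parts 1 and 3 each hold with probability $1-o(1)$. So for all large $\Delta$, some sample satisfies all three parts. ∎
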